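# Optimal Regions for Binary Search Trees: Adjacency beyond Rotation, Degree and Distance

Claude

*Autonomous unpublished manuscript*

**Abstract** *The positive key weights for which a binary search tree (BST) has the least weighted path length form its optimal region. Onishi and Hoshi showed that two regions are adjacent if their trees differ by one rotation. This gives n − 1 neighbors to a tree with n keys.*

*We extend their theorem to a family of transformations that rebuild a balanced part of the tree in one step. It follows that the largest number of neighbors of a region is $2^{\Theta(n)}$. Any two regions are joined by a chain of adjacent regions whose length is at most a constant times the sum of the heights of their trees. For two independent uniformly random trees, the shortest chain has expected length $\Theta(\sqrt n)$, whereas rotations alone need $\Theta(n)$ steps.*

## 1 Introduction

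Let $T$ be a BST with keys $1,\dots,n$, and let $l_i$ be the level of key $i$, the root having level 0. The vector $\boldsymbol l(T)=(l_1,\dots,l_n)$ determines $T$. For a weight $\boldsymbol w$ with positive entries, the *cost* of $T$ is $E(T,\boldsymbol w)=\boldsymbol l(T)\cdot\boldsymbol w$. A tree of least cost is *optimal* [3]. The *optimal region* of $T$ is the set of weights for which $T$ is optimal.

Following [6], two distinct trees are *adjacent* if they are the only optimal trees for some weight. This means that their regions share a facet. Let $G_n$ be the graph of this relation, and let $\operatorname{dist}(T,T')$ be the distance in $G_n$.

In [6] Onishi and Hoshi proved that every rotation is an edge of $G_n$. They observed two further edges for $n=3$ and asked for a necessary and sufficient condition for adjacency. Onishi [5] found such a condition for Huffman trees. Sadeh, Kaplan and Zwick [8] studied the corresponding polyhedron for search trees on trees and computed its facets for up to eight keys. We know of no earlier general sufficient condition for BSTs beyond a single rotation.

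We call a tree *perfect* if all its levels are full. We call it *complete* if all levels except possibly the last are full; the keys of the last level may be in any positions. An *external node* is an empty child position. The *spread* $\sigma(T)$ is the largest level of an external node minus the smallest. It is at most the height of $T$.

Section 2 gives an exact test for adjacency by a linear system of polynomial size.

Section 3 contains the main result, Theorem 1. It gives an infinite family of adjacent pairs, whose smallest member is the rotation. In particular, the perfect tree with $n$ keys has $\Omega(2^{n/2}/\sqrt n)$ neighbors. We also find a pattern of six keys that obstructs adjacency.

Section 4 compares $G_n$ with the associahedron. We prove $\operatorname{dist}(T,T')=O(\sigma(T)+\sigma(T'))$ for all pairs, using only the edges of Theorem 1. Even when all edges of $G_n$ are allowed, this bound has the right order in the worst case and on average.

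## 2 Algorithm for Testing Adjacency

This section applies the standard translation of dynamic programming into linear programming [4]. Here and later we use the *exchange property*: a subtree of an optimal tree is optimal for its own keys, and replacing it by another optimal tree on these keys preserves optimality.

A *split* is a pair $(J,k)$, where $J$ is an interval of keys and $k\in J$. A tree *uses* $(J,k)$ if its subtree rooted at $k$ has key set $J$. Take a variable $x_J$ for each interval, with $x_\emptyset=0$, and put
$$\lambda(J,k)=\sum_{j\in J\setminus\{k\}}w_j+x_{J_{<k}}+x_{J_{>k}}-x_J .$$
The sum of $\lambda$ over the splits used by a tree $S$ is $E(S,\boldsymbol w)-x_{[1,n]}$. Consider two conditions on $T$ and $T'$.

1. Exactly one interval $I$ is the key set of a subtree in both trees and has different roots in them.
2. There are $\boldsymbol w\ge\boldsymbol 1$ and $\boldsymbol x$ such that $\lambda=0$ on the splits used by $T$ or $T'$, and $\lambda\ge1$ on all other splits.

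Suppose both hold. Then a tree $S$ is optimal exactly when it uses only splits of $T$ and $T'$. It cannot use both splits of $I$, so assume that it avoids the one of $T'$. Descending from the root, $S$ is forced to use the split of $T$ at every interval. Hence $S=T$, and the two trees are adjacent.

Conversely, let $T,T'$ be the only optimal trees for $\boldsymbol w$. Descending from the root gives at least one interval as in condition 1. If there were two, say $I\ne J$ with $|J|\le|I|$, then replacing the subtree of $T$ on $J$ by that of $T'$ would give a third optimal tree.

For condition 2, let $x_J$ be the optimal cost on $J$. Then $\lambda\ge0$, with equality on the used splits. If $J$ is the key set of a subtree of $T$ or $T'$, its unused splits have $\lambda>0$ by the exchange property. For every other interval $J$, decrease $x_J$ by $\varepsilon|J|$. The splits of these intervals gain at least $\varepsilon$, and the used splits do not change. For small $\varepsilon$ all unused splits have $\lambda>0$, and scaling gives condition 2.

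**Proposition 1** *Two BSTs are adjacent if and only if conditions 1 and 2 hold. The system has $O(n^2)$ variables and $O(n^3)$ constraints, so adjacency is decidable in polynomial time.*

## 3 Properties of Adjacent Regions

### 3.1 Extension

An *extension* of a pair of trees on the same keys is obtained by applying to both the same sequence of the following operations, renumbering the keys as needed:

- add a new root, with the present tree as its left or its right subtree;
- insert a new key as a leaf, at the same place in the key order.

Thus we may hang arbitrary common subtrees below the two trees and put a common part above them. We show that this preserves adjacency.

Suppose that there are $s$ keys, and that one or two trees are optimal for $\boldsymbol w$. As in [6], give a new root a large weight. Any weight above $s\sum_i w_i$ forces it to be the root of every optimal tree. The optimal trees are then exactly the extended ones.

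Give a new leaf $z$ weight 0 at first. If $z$ has a child in a tree $S$, delete $z$ by moving its predecessor into its place, or its successor if it has no left child. Some level decreases and none increases, so $S$ costs more than the old optimum. If $z$ is a leaf of $S$, deleting it does not change the cost. So again the optimal trees are exactly the extended ones.

Now raise $w_z$ to $\varepsilon>0$. If there were two optimal trees, restore their tie by an $O(\varepsilon)$ change in the weight of an old key whose levels differ. For small $\varepsilon$ all other trees remain worse. Since every tree grows from a single key by adding leaves, we have the following.

**Lemma 1** *Every BST is the only optimal tree for some weight (cf. [6]). Every extension of an adjacent pair is adjacent.*

### 3.2 Adjacency

Let $s=2$ or $s=3N$, where $N\in\{1,2,4,\dots\}$. We define a tree $K_s$ with $s$ keys.

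- $K_2$ has root 1 and right child 2.
- $K_{3N}$ has root $2N$, whose left subtree is perfect with $2N-1$ keys. The right child of the root is $3N$, whose left subtree is perfect with $N-1$ keys.

Let $\mathcal F_s$ be the set of trees on $1,\dots,s$ with root $s$ and a complete left subtree. We show that $K_s$ is adjacent to every member of $\mathcal F_s$. First we find a weight for which the optimal trees are exactly $K_s$ and the members of $\mathcal F_s$.

Let $S$ have key $s$ at level $d$. There are $2^{i+1}-1$ positions on levels $0,\dots,i$. The position of $s$ and those in its empty right subtree account for $\lfloor2^{i-d}\rfloor$ of them. Call the others *available*. The number of keys other than $s$ at levels greater than $i$ is at least
$$t_i(d)=\max\{0,\;s-2^{i+1}+\lfloor2^{i-d}\rfloor\}.$$
Therefore
$$\sum_{j<s}l_j\ \ge\ g(d):=\sum_{i\ge0}t_i(d). \tag{1}$$
Equality holds exactly when the keys other than $s$ fill the available positions level by level.

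For $d=0$, equality means $S\in\mathcal F_s$. For $d=1$, the number of available positions on levels $0,\dots,i$ is 1 when $i=0$ and $3\cdot2^{i-1}-1$ when $i\ge1$. Our choice of $s$ makes $s-1$ one of these numbers. So for $d=1$ equality holds for exactly one tree, namely $K_s$.

Let $d\ge2$. For $i\ge1$, the function $\varphi(y)=\max\{0,s-2^{i+1}+y\}$ is convex and nondecreasing. Hence
$$0\le t_i(1)-t_i(d)\le\varphi(2^{i-1})-\varphi(0)\le\varphi(2^i)-\varphi(2^{i-1})=t_i(0)-t_i(1).$$
For $i=0$ we have $t_0(1)-t_0(d)=0$ and $t_0(0)-t_0(1)=1$. Put $X=g(0)-g(1)$. Summing over $i$ gives
$$0\le g(1)-g(d)<X. \tag{2}$$

Take $\boldsymbol w_0=(1,\dots,1,X)$. By (1), the cost of $S$ is at least $g(d)+dX$. This equals $g(0)$ for $d=0,1$. For $d\ge2$ it exceeds $g(1)+X=g(0)$, by (2). So the optimal trees for $\boldsymbol w_0$ are as claimed.

Now fix $K'\in\mathcal F_s$. By Lemma 1 it is the only optimal tree for some weight $\boldsymbol u$. With $\boldsymbol e_s$ the last unit vector, put
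$$\boldsymbol w=\boldsymbol w_0+\varepsilon\boldsymbol u-\varepsilon\bigl(E(K_s,\boldsymbol u)-E(K',\boldsymbol u)\bigr)\boldsymbol e_s .$$
The last term does not affect trees with root $s$, so $K'$ is strictly the best member of $\mathcal F_s$. Key $s$ has level 1 in $K_s$, so $K_s$ and $K'$ have equal cost. For small $\varepsilon>0$ the weight is positive and all remaining trees are still worse. With Lemma 1, this proves the main theorem.

**Theorem 1** *Let $s=2$ or $s=3\cdot2^h$ with $h\ge0$. Let $K'$ be any BST on $1,\dots,s$ with root $s$ and a complete left subtree. Then $K_s$ and $K'$ are adjacent. The same holds for every extension of this pair or of its mirror image.*

The extensions for $s=2$ are exactly the single rotations. This case is Theorem 2 of [6].

A complete tree with $3N-1$ keys occupies $N$ of the $2N$ positions of its last level. Thus $|\mathcal F_{3N}|=\binom{2N}{N}$. A tree whose first $f\ge2$ levels are full contains $K_{3N}$ at its top, with $N=2^{f-2}$. For any $n\ge3$ we can also extend $K_{3N}$ with $n/6<N\le n/3$. Since there are fewer than $4^n$ trees, we obtain the following.

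**Corollary 1** *A BST whose first $f\ge2$ levels are full has at least $\binom{2^{f-1}}{2^{f-2}}$ neighbors. In particular, the perfect tree with $n$ keys has $\Omega(2^{n/2}/\sqrt n)$ neighbors. The maximum degree of $G_n$ is $\Omega(2^{n/3}/\sqrt n)$, and hence $2^{\Theta(n)}$.*

[**Remark**] By [5], two Huffman trees are adjacent exactly when their levels differ by at most one and no other pair of level vectors has the same sum. For BSTs the first condition fails by an unbounded amount. The root of $K_{3N}$ has level $2+\log_2N$ in the member of $\mathcal F_{3N}$ whose deepest keys are $2,4,\dots,2N$.

### 3.3 Non-adjacency

A tree has a *hook* on $[x,q]$, where $q\ge x+5$, if the following hold:

- it has a subtree with key set $[x,q]$ and root $q$;
- $x$ is the left child of $q$;
- $x+j$ is the right child of $x+j-1$ for $j=1,\dots,4$.

The right subtree of $x+4$ is the *interior* of the hook. A *chain* is a sequence of hooks, each lying in the interior of the previous one. We show that one edge of $G_n$ destroys at most two hooks of a chain.

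Let $T$ be optimal for $\boldsymbol w$ and have a hook on $[x,q]$. Let $W_j$ be the total weight of the keys strictly between $x+j$ and $q$. Rotating $x+j+1$ above $x+j$ does not decrease the cost, so $w_{x+j}\ge W_j$ for $0\le j\le3$. Hence $W_0\ge2W_1\ge4W_2$. Rotating $x$ above $q$ gives $w_q\ge w_x\ge W_0$.

Fix $p\in\{x+2,x+3\}$. Let $M_p$ be the nonempty set of keys strictly between $p$ and $q$, and let $W$ be its weight. We have shown
$$w_p\ge W,\qquad w_q\ge4W. \tag{3}$$

Let $S$ be any optimal tree for $\boldsymbol w$. Let $z$ be the key of $M_p$ with the least level in $S$, and let $d$ be this level. The subtree of $z$ contains $M_p$. If it contains $p$, let $d+f$ be the level of $p$; otherwise put $f=0$. Define $e$ in the same way for $q$.

Suppose $e\ge1$. We rebuild the subtree of $z$, using the fact that splicing out the smallest or largest key of a tree increases no level.

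- Its new root is $q$.
- Its right subtree is the old right subtree of $z$, with the keys up to $q$ spliced out.
- Its left subtree is the old left subtree of $z$, with the keys of $M_p$ spliced out.
- At the rightmost external node of this left subtree, hang the old subtree of $z$ with all keys outside $M_p$ spliced out.

Key $q$ rises by $e$ levels. Each key of $M_p$ sinks by at most $f+1$ levels, and no other key sinks. Optimality of $S$, together with the mirror argument for $p$, gives
$$e\,w_q\le(f+1)W,\qquad f\,w_p\le(e+1)W.$$
The first inequality is trivial when $e=0$, and the second when $f=0$. By (3), $4e\le f+1\le e+2$. Therefore $e=0$ and $f\le1$. So either $M_p$ is the key set of a subtree of $S$, or $p$ is the left child of $z$.

The second case cannot occur for both values of $p$. If $x+3$ is the left child of the highest key of $M_{x+3}$, then that key is also the highest of $M_{x+2}$, and its left child is not $x+2$. We conclude that one of $M_{x+2}$ and $M_{x+3}$ is the key set of a subtree in both $S$ and $T$.

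Now let $T,T'$ be the only optimal trees for $\boldsymbol w$. Suppose that $T'$ lacks three hooks $H_1,H_2,H_3$ of a chain of $T$, listed from the top. The conclusion above, applied to $H_2$, gives a set $M$ that is the key set of a subtree in both trees. This set contains the keys of $H_3$ and lies in the interior of $H_1$.

Replace the subtree of $T$ on $M$ by that of $T'$. The result is optimal, has $H_1$ and lacks $H_3$. It is therefore a third optimal tree, a contradiction.

Along a path of $G_n$, the hooks of a chain that have never been destroyed still form a chain. Each step destroys at most two of them.

**Lemma 2** *If $T$ has a chain of $k$ hooks, none of which is a hook of $T'$, then $\operatorname{dist}(T,T')\ge k/2$.*

## 4 Comparison with Associahedron

The rotations form the graph of the associahedron, whose diameter is $2n-6$ for $n\ge11$ [7, 9]. Its average distance is also linear. Indeed, two random trees share on average only about $0.093n$ key sets of subtrees [1], and a rotation changes one such set. In this section we show that typical distances in $G_n$ are much smaller. A *step* is an edge given by Theorem 1.

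### 4.1 Rearrangement of balanced trees

Since a BST is determined by its shape, we now omit the keys. Fix a sequence of trees, called *atoms*; an atom may be a single external node. A tree *over* a sequence is obtained by substituting its members, in order, for the external nodes of some tree.

A *tile* is either a *single* atom or a *pair*, that is, a node whose subtrees are two consecutive atoms. A *tiling* divides the sequence of atoms into tiles. For $N$ a power of two, the complete trees over $3N$ atoms are exactly the perfect trees over $2N$ tiles of which $N$ are pairs. Applying Theorem 1 twice, with the parent of the subtree in the role of key $s$, gives this rule.

> **(R)** Suppose that a proper subtree is a perfect tree over $2N$ tiles, exactly $N$ of which are pairs. In at most two steps it can be replaced by any other such tree over the same atoms.

Let $b$ be a power of two. A *$b$-layout* of the atoms is built as follows. Take a tiling with $pb$ tiles, for some integer $p$. Over each of the $p$ consecutive groups of $b$ tiles build a perfect tree, called a *block*. Then take any tree over the blocks, called the *top*. The top can be changed arbitrarily by at most $2p$ rotations, since any two tops can be rotated to the same path.

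Assume that the number $a$ of atoms satisfies $16b\le a<64b$. Then every $b$-layout has $8\le p<64$. We show that all $b$-layouts are within a constant number of steps.

First, two consecutive blocks can be retiled arbitrarily with $2b$ tiles in $O(1)$ steps. Let them be blocks $i$ and $i+1$, containing $m$ pairs. We have
$$\lfloor(i-1)/2\rfloor+\lfloor(p-i-1)/2\rfloor\ge2 .$$
So these two blocks lie among six consecutive blocks whose other four members form two couples of neighbors. Rotate the top so that the six blocks form a subtree $Y$, whose four subtrees at depth two are block $i$, block $i+1$ and the two couples, in their left-to-right order. The subtree $Y$ is proper because $p>6$.

Now $Y$ is a perfect tree over $4b$ subtrees. Of these, $2b$ are the tiles of blocks $i$ and $i+1$. Each of the other $2b$ is a node with two tiles below it. For the purpose of (R), regard $2b-m$ of the latter as pairs of atoms and the remaining $m$ as single atoms. Then exactly half of the $4b$ tiles of $Y$ are pairs. A retiling of the two blocks again has $m$ pairs, so (R) performs it.

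Next, for $i=1,\dots,p-1$ in turn, retile blocks $i$ and $i+1$ so that singles precede pairs. By induction on $i$, this pass ends in one of two ways.

- The last block consists of pairs only. It is then a perfect tree over $2b$ atoms. We read it as two blocks of singles, which increases $p$ by one, and make another pass.
- There are fewer than $b$ pairs, all at the right end. Their number is then $a\bmod b$, so the tiling is determined by $a$ and $b$.

Since $p<64$, the second case is reached after a bounded number of passes. Finally we rotate the top to a fixed shape. Every $b$-layout thus reaches the same tree.

**Lemma 3** *There is an absolute constant $c_0$ such that, if $16b\le a<64b$, any two $b$-layouts of the same $a$ atoms are joined by at most $c_0$ steps.*

### 4.2 Upper bound on distance

We now balance an arbitrary tree $T$, spending a constant number of steps on each level. Assume first that $n\ge31$. Let $\alpha$ and $\beta$ be the least and greatest levels of external nodes of $T$.

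Let $\mathcal A_i$ be the left-to-right sequence of the subtrees of $T$ rooted at level $i$, including external nodes, together with the external nodes at smaller levels. Let $a_i$ be its length. We obtain $\mathcal A_{i+1}$ from $\mathcal A_i$ by splitting each atom that is not an external node into its two subtrees. Hence $a_i\le a_{i+1}\le2a_i$. When $a_i\ge16$, let $b_i$ be the power of two with $16b_i\le a_i<32b_i$.

Let $i_0$ be the least $i\ge\alpha$ with $a_i\ge16$. Then $T$ is a $b_{i_0}$-layout of $\mathcal A_{i_0}$. Indeed, if $i_0=\alpha$, then $T$ is a perfect tree over these atoms. Otherwise $b_{i_0}=1$, and every tree over the atoms is a 1-layout.

Suppose that we have reached a $b$-layout of $\mathcal A_i$, where $b=b_i$. Divide $\mathcal A_i$ into a left and a right part, each with at least $8b$ atoms. We apply Lemma 3 three times. The number of atoms stays in $[16b,64b)$ throughout.

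1. Move to a $b$-layout with fewer than $b$ pairs, all at the right end. Every atom of the left part is now a single. Read each of these that must be split as a pair of its two subtrees. The same tree is then a $b$-layout of the refined sequence.
2. Move to a $b$-layout of the refined sequence with fewer than $b$ pairs, all at the left end. Split the atoms of the right part in the same way. This gives a $b$-layout of $\mathcal A_{i+1}$.
3. Move to a $b_{i+1}$-layout of $\mathcal A_{i+1}$. Lemma 3 applies because $b_{i+1}\in\{b,2b\}$ and every $2b$-layout is a $b$-layout.

After at most $3c_0\sigma(T)$ steps we have a $b_\beta$-layout of the $n+1$ external nodes, and $b_\beta$ depends only on $n$. Do the same for $T'$, and join the two results by Lemma 3. The total is at most $3c_0(\sigma(T)+\sigma(T'))+c_0$ steps.

For $n<31$ a constant number of rotations suffices. Only perfect trees have spread 0, so $\sigma(T)+\sigma(T')\ge1$ whenever $T\ne T'$. This absorbs the additive constants.

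**Theorem 2** *There is an absolute constant $c$ such that any two BSTs on the same keys satisfy*
$$\operatorname{dist}(T,T')\le c\,\bigl(\sigma(T)+\sigma(T')\bigr).$$

**Corollary 2** *Two BSTs on the same keys with heights at most $h$ are at distance $O(h)$. Two complete BSTs on the same keys are at distance $O(1)$.*

### 4.3 Lower bound and average distance

Let $k\ge1$ and $n\ge6k$. Take a complete tree with $n-6k$ keys. At an external node of least level, attach a path of $6k$ keys forming a chain of $k$ hooks. The resulting tree has spread at most $6k$. A complete tree with $n$ keys has spread at most 1 and has no hook. By Lemma 2 the two trees are at distance at least $k/2$.

Now let $T,T'$ be independent and uniform among all BSTs with $n\ge6$ keys. Flajolet and Odlyzko [2] proved that the expected height is asymptotic to $2\sqrt{\pi n}$. By Theorem 2 the expected distance is $O(\sqrt n)$.

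For the lower bound, choose an external node $v$ of $T$ uniformly at random. Let $Z$ be the number of hooks of $T$ whose interior contains $v$. The path to $v$ crosses each of them by one left turn followed by five right turns. Two occurrences of this word cannot overlap, so these hooks form a chain.

We count the triples $(T,v,H)$ in which $H$ is such a hook. Removing the six keys of $H$ leaves two trees. The outer tree has a marked external node where $H$ was attached, and the interior has the marked external node $v$. This correspondence is a bijection. There are $\binom{2j}{j}$ trees with $j$ keys and a marked external node, so the number of triples is
$$\sum_{i+j=n-6}\binom{2i}{i}\binom{2j}{j}=4^{n-6}.$$
Consequently
$$\mathbb E Z=4^{n-6}\Big/\binom{2n}{n}\ \ge\ 4^{-6}\sqrt{\pi n}.$$

For a fixed interval, $T'$ has a hook on it with probability at most $1/2$. To see this, reflect the shape of the subtree on that interval. This maps the trees with the hook injectively to trees without it.

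By independence, the expected number of hooks of our chain that $T'$ lacks is at least $\mathbb EZ/2$. Lemma 2 gives $\mathbb E\operatorname{dist}(T,T')\ge4^{-7}\sqrt{\pi n}$.

**Theorem 3** *For all $k\ge1$ and $n\ge6k$ there are BSTs with $n$ keys such that $\sigma(T)+\sigma(T')\le6k+1$ and $\operatorname{dist}(T,T')\ge k/2$. For two independent uniformly random BSTs with $n$ keys,*
$$\mathbb E\operatorname{dist}(T,T')=\Theta(\sqrt n).$$

[**Remark**] Every edge of $G_n$ is an edge of the convex hull of the level vectors. So Corollary 1 and Theorem 2 also hold for the graph of that polytope. The polytope may have further edges that no positive weight exposes, and Theorem 3 concerns $G_n$ only.

## 5 Conclusion

The rotation theorem of [6] is the smallest case of Theorem 1. The larger cases raise the lower bound on the maximum number of neighbors from $n-1$ to $2^{\Omega(n)}$. They also join any two trees in a number of steps proportional to their spreads. The remaining edges of $G_n$ can improve the logarithm of the maximum degree, the worst-case distance for a given bound on the spread, and the average distance by constant factors only. We have not tried to optimize these constants.

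Proposition 1 decides adjacency exactly, but it does so through a linear system. A necessary and sufficient condition that can be read directly from the shapes of the two trees remains open.

## References

[1] S. Cleary, A. Rechnitzer and T. Wong: Common edges in rooted trees and polygonal triangulations. *Electronic Journal of Combinatorics*, Vol. 20(1), 2013, P39.

[2] P. Flajolet and A. Odlyzko: The average height of binary trees and other simple trees. *Journal of Computer and System Sciences*, Vol. 25, 1982, pp. 171–213.

[3] D. E. Knuth: Optimum binary search trees. *Acta Informatica*, Vol. 1, 1971, pp. 14–25.

[4] R. K. Martin, R. L. Rardin and B. A. Campbell: Polyhedral characterization of discrete dynamic programming. *Operations Research*, Vol. 38, 1990, pp. 127–138.

[5] K. Onishi: Adjacency of optimal regions for Huffman trees. *Proceedings of COCOON*, 2004. Also IPSJ SIG Technical Report 2003-AL-094.

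[6] K. Onishi and M. Hoshi: *Optimal Region for Binary Search Tree, Rotation and Polytope*.

[7] L. Pournin: The diameter of associahedra. *Advances in Mathematics*, Vol. 259, 2014, pp. 13–42.

[8] Y. Sadeh, H. Kaplan and U. Zwick: Search trees on trees via LP. arXiv:2501.17563, 2025.

[9] D. D. Sleator, R. E. Tarjan and W. P. Thurston: Rotation distance, triangulations, and hyperbolic geometry. *Journal of the American Mathematical Society*, Vol. 1, 1988, pp. 647–681.
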